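# The effect of a minimum wage on the Agent's action in single-period Moral Hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how the action induced by a risk-neutral Principal responds to a lower bound on the wage of a risk-averse Agent, a question raised by Jewitt, Kadan and Swinkels. Separable preferences are considered first, for a smooth strictly concave utility $u$ with $u'(\infty)=0$ and technologies satisfying the Mirrlees–Rogerson conditions. For bounds above the reservation wage, the action is nonincreasing in the bound for every technology if and only if absolute risk aversion is nonincreasing and $1/u'$ is convex. For bounds below the reservation wage, no utility guarantees a direction: on a compact interval of bounds, any continuous response is reproduced, up to an arbitrarily small error, by some technology. The CARA and Gaussian model with monetary effort cost $Ka^2/2$ is then considered, and a sharp threshold is obtained in terms of the risk aversion $\gamma$ and the variance $\sigma^2$. If $\gamma K\sigma^2\ge1$, the action is nonincreasing as the bound rises to the reservation wage. For each smaller value of $\gamma K\sigma^2$, this fails once $\gamma\sigma$ is large enough.

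## 1 Introduction

Minimum wages, limited liability and pay bands all put a floor under what an Agent can be paid. When effort is hidden, such a floor changes the cost of incentives, and the Principal responds by asking for a different action. Two arguments pull in opposite directions. A floor removes punishments, so incentives must come from more expensive rewards. On the other hand, a floor is less of a constraint when the Agent must be compensated for a large effort anyway. The balance between the two decides whether a minimum wage lowers or raises productivity.

The single-period Moral Hazard model goes back to Mirrlees [13] and Holmström [5], and limited liability was studied by Sappington [16] and Innes [7]. Jewitt, Kadan and Swinkels [8] proved that, for a risk-averse Agent, the cheapest wage inducing a given action has an option form. The effect of the bound on the action that the Principal chooses was left open. Kadan and Swinkels [9] gave sufficient conditions on the signal and on the utility under which the action falls when the bound rises (see also [10]). Their computations show a fall in many cases outside these conditions. They obtain a rise in a different model, where the Principal also chooses the number of Agents [11].

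Martin [12] returned to the question and recorded that no example of the opposite behaviour had been found in the setting of [9]. (The two directions are interchanged in her summary of that paper.) She then treated the Risk-Sharing benchmark, with an emphasis on CARA utilities and Gaussian noise, and showed that a lower bound leads there to an action at least as large as the unconstrained one. More recently, Azevedo and Wolff [2] justified the first-order approach under limited liability for a fixed action and a high reservation utility. Bovo, De Angelis and Villeneuve [3] solved a continuous-time CARA model with limited liability, in which effort increases with the distance between the Agent's continuation value and the bound.

This paper shows that a higher bound can raise the action in the single-period model, and determines when this can be ruled out in two standard settings. The Principal is risk-neutral throughout.

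The first setting is the separable one of [8, 9], under the Mirrlees–Rogerson conditions [14]. The answer depends on the position of the bound relative to the reservation wage. Above it, Theorem 3.1 gives a necessary and sufficient condition on the utility for the action to be nonincreasing for every technology. Sufficient conditions are the subject of [9], and no priority is claimed for that half of the equivalence. Below the reservation wage, Theorem 3.2 shows that for every utility the action can follow any prescribed continuous path, up to an arbitrarily small error. In particular, no restriction on preferences alone yields monotonicity there.

The second setting is the Moral Hazard counterpart of the CARA and Gaussian model of [12]. Theorem 4.1 shows that it is governed by $\theta=\gamma K\sigma^2$, the parameter that gives the Holmström–Milgrom piece rate $1/(1+\theta)$ [6]. If $\theta\ge1$, the action is nonincreasing in the bound and lies below the Risk-Sharing action. For every $\theta<1$ and all large $\gamma\sigma$, it falls and later rises. The first-order approach is not assumed in either part. Its justification for $\theta\ge1$ uses log-convexity, an idea found in [1, 4].

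Section 2 presents the problem. Section 3 deals with general utilities and Section 4 with the CARA and Gaussian case. These two sections are independent, and each has its own notation.

## 2 A Moral Hazard problem with limited liability

The Agent chooses an action $a$, which affects the law of an output $X$. A contract is a pair $(W,a)$, where the wage $W$ is a Borel function of $X$ with finite expectation. Given a lower bound $m$ and a reservation wage $y$, the contract is *admissible* if:

- $W\ge m$;
- $a$ maximizes the Agent's expected utility under $W$;
- this maximum is at least the utility of receiving $y$ at no cost of effort.

Let $C(a,m)$ be the infimum of the expected wage over admissible contracts with action $a$. The Principal maximizes expected revenue less expected wage. The set of actions that appear in optimal contracts is denoted by $\mathcal A(m)$.

**Definition 2.1.** The action is *nonincreasing* on a set of bounds if the following holds for all $m<m'$ in that set: whenever $a\in\mathcal A(m)$, $a'\in\mathcal A(m')$ and $a<a'$, both actions belong to $\mathcal A(m)\cap\mathcal A(m')$.

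This is the strong set order. It is ordinary monotonicity when the optimal action is unique.

**Remark 2.1** (Topkis [17]). The action is nonincreasing as soon as $C(a,m')-C(a,m)$ is nondecreasing in $a$ for $m<m'$. Indeed, adding the optimality inequalities of $a$ and $a'$ then shows that both are equalities.

Two specifications are considered.

**The separable model.** The Agent's utility is $u(W)-\kappa(a)$. The function $u$ is $C^3$ on an interval $(w_0,\infty)$ containing $m$ and $y$, with $u'>0$, $u''<0$ and $u'(\infty)=0$. A *regular technology* consists of:

- a compact action set $[\underline a,\overline a]$;
- a smooth cost with $\kappa(\underline a)=0$, $\kappa'\ge0$ and $\kappa''>0$;
- a positive price, the revenue being this price times $X$;
- a smooth positive density $f(x|a)$ on $[-1,1]$, whose score $\ell=f_a/f$ and distribution function $F$ satisfy the Mirrlees–Rogerson conditions $\ell_x>0$ and $F_{aa}\ge0$.

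**The CARA and Gaussian model.** The action is a real number and the revenue is $X^a=x_0+a+\sigma B$, with $B\sim\mathcal N(0,1)$. The Agent's utility is
$$-\exp\big(-\gamma(W-Ka^2/2)\big),$$
where $\sigma,\gamma,K>0$. With a risk-neutral Principal and $m\le y$, the Risk-Sharing action is $1/K$ [12].

## 3 Results for general utilities

### 3.1 Preliminary results on the model

Let $\omega$ be the inverse function of $1/u'$, and set $\rho=u\circ\omega$ and $b=b(m)=1/u'(m)$. Then $\rho$ is $C^2$, $\rho'>0$, and
$$z\rho'(z)=\omega'(z),\qquad z^2\rho'(z)=-\frac{u'}{u''}(\omega(z)).\tag{3.1}$$
The first lemma recalls the option form of [8] and gives the marginal cost of the action.

**Lemma 3.1.** *Let $a>\underline a$ and $\mu>0$. Suppose that $W=\omega(\max(b,\lambda+\mu\ell))$ and $v=u(W)$ satisfy $\int vf_a\,dx=\kappa'(a)$, and that one of the following holds:*

- *(A) $m\ge y$ and $\lambda=0$;*
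- *(B) $\lambda>0$ and $\int vf\,dx=u(y)+\kappa(a)$.*

*Then $(W,a)$ is admissible and $C(a,m)=\int Wf\,dx$. The multipliers are locally $C^1$ in $(a,m)$, and*
$$C_a(a,m)=\int Wf_a\,dx+\mu\Big(\kappa''(a)+\int v_xF_{aa}\,dx\Big).\tag{3.2}$$

*Proof.* As $v$ is nondecreasing and $F_{aa}\ge0$, an integration by parts shows that the Agent's objective is concave. So $a$ is a best response. In case (A) participation is automatic, since the action $\underline a$ secures at least $u(m)$.

Any wage $\widetilde W$ inducing $a$ satisfies $\int u(\widetilde W)f_a\,dx\ge\kappa'(a)$. Moreover, $W$ minimizes $w-(\lambda+\mu\ell)u(w)$ pointwise over $w\ge m$. Integrating against $f$ proves that $W$ is cheapest.

The defining equations are $C^1$. Their Jacobian in $(\lambda,\mu)$ is the Gram matrix of $(1,\ell)$ for the weight $\rho'(\lambda+\mu\ell)\mathbf 1_{\lambda+\mu\ell>b}\,f$, and in case (A) only its last entry is needed. The weight is not almost everywhere zero because $\kappa'(a)>0$. The matrix is therefore positive definite, and the implicit function theorem applies.

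Finally, $\partial_aW=(\lambda+\mu\ell)\partial_av$ almost everywhere. Differentiating the constraints gives
$$\lambda\int(\partial_av)f\,dx=0,\qquad\int(\partial_av)f_a\,dx=\kappa''-\int vf_{aa}\,dx.$$
An integration by parts yields (3.2). ∎

The counterexamples of this section all come from one construction. A *base* consists of a smooth positive centred density $p$ on $[-1,1]$, a number $c>0$, a compact set $I$ of bounds, and continuous functions $\lambda_m\ge0$ and $\mu_m>0$ on $I$, such that
$$v_m(x)=\rho(\max(b(m),\lambda_m+\mu_mx))\qquad\text{satisfies}\qquad\int v_m\,xp\,dx=c.$$
It is further required that either $I\subset[y,\infty)$ and $\lambda_m=0$ on $I$, or $\lambda_m>0$ and $\int v_mp\,dx=u(y)$ on $I$. The *kernel* of the base is $k_m=\mu_mv_m'$.

**Lemma 3.2.** *Fix a base and $P>0$. Let $j(a)$ and $\chi(x,a)$ be smooth nonnegative functions, defined for $a\le1$ and vanishing for $a\le-1$, with $\chi(\pm1,a)=0$. Set*
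$$M(a,m)=j(a)\mu_m+\int k_m(x)\chi(x,a)\,dx.$$
*For all small $\delta>0$ there is a regular technology with action set $[\underline a,1]$, $\underline a=-\delta^{-3/2}$, such that $\emptyset\ne\mathcal A(m)\subset[-1,1]$ for $m\in I$. The Principal's profit $\Pi(a,m)$ from inducing $a$ satisfies*
$$\sup_{\underline a<a\le1,\ m\in I}\big|\delta^{-1}\Pi_a(a,m)-\big(P-M(a,m)\big)\big|\longrightarrow0\qquad(\delta\to0).$$

*Proof.* Take the price $P/(\delta\int x^2p\,dx)$, and define
$$f(x|a)=p(x)(1+\delta^2ax)+\delta^3\int_{-1}^a(a-s)\chi_x(x,s)\,ds,$$
$$\kappa'(a)=\delta^2c+\delta^3\int_{-1}^aj(s)\,ds+\delta^4a,\qquad\kappa(\underline a)=0.$$
Then $F_{aa}=\delta^3\chi$ and $\kappa''=\delta^3j+\delta^4$. Uniformly in $a$, one has $f\to p$ and $\delta^{-2}\ell\to x$ in $C^1([-1,1])$, as well as $\delta^{-2}\kappa'\to c$ and $\kappa\to0$. The technology is thus regular for small $\delta$.

Write $\mu=\delta^{-2}\tilde\mu$ and divide the incentive equation by $\delta^2$. The equations of Lemma 3.1 for $(\lambda,\tilde\mu)$ converge to those of the base, together with their Jacobians, uniformly in $(a,m)$ and locally uniformly in $(\lambda,\tilde\mu)$. The limiting Jacobians are invertible and $I$ is compact. Hence there are solutions with $(\lambda,\tilde\mu)\to(\lambda_m,\mu_m)$ uniformly.

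The corresponding wages are uniformly bounded, and $v_x\to v_m'$ in $L^1$ uniformly in $(a,m)$. Formula (3.2) gives $C_a=\delta(M+o(1))$, while the marginal revenue is $\delta(P+o(1))$. This proves the limit.

In particular, $\Pi$ is strictly increasing on $(\underline a,-1]$. The action $\underline a$ is not optimal either: compared with $a=-1$, it saves a bounded amount of wage and loses revenue of order $\delta^{-1/2}$. The continuous function $\Pi(\cdot,m)$ attains its maximum on $[-1,1]$, which completes the proof. ∎

In the following, $\zeta$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$.

### 3.2 A lower bound above the reservation wage

**Theorem 3.1** (Characterization of the utilities). *In the separable model, the following statements are equivalent.*

1. *For every regular technology, the action is nonincreasing on $[y,\infty)$.*
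2. *On $[y,\infty)$, the absolute risk aversion $-u''/u'$ is nonincreasing and $1/u'$ is convex.*

*Proof.* By (3.1), statement 2 says that on $[b(y),\infty)$ the function $z^2\rho'(z)$ is nondecreasing and $z\rho'(z)$ is nonincreasing.

Let $m\ge y$, $a>\underline a$ and $\lambda=0$. In terms of the strike $s=b/\mu$, the incentive equation reads
$$\int_{\ell>s}\big[\rho(b\ell/s)-\rho(b)\big]f_a\,dx=\kappa'(a).\tag{3.3}$$
Where it is positive, the left side is strictly increasing in $\mu$ for fixed $b$, and strictly decreasing in $b$ for fixed $\mu$. So the solution $\mu$ is strictly increasing in $m$. For fixed $s$, the derivative of the bracket in $b$ is
$$\frac{z\rho'(z)-b\rho'(b)}{b},\qquad z=\mu\ell>b.\tag{3.4}$$

*2 implies 1.* Letting $\mu\to\infty$ shows that (3.3) has a solution exactly when
$$(\sup u-u(m))\int(f_a)_+\,dx>\kappa'(a).$$
Otherwise no wage induces $a$. The quantity $\int(f_a)_+\,dx=\max_x(-F_a)$ is nonincreasing in $a$. The actions that can be induced therefore form an interval starting at $\underline a$, which shrinks as $m$ grows.

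On this interval, $W_x=\mu\ell v_x$ and (3.2) give
$$C_a=\mu\kappa''+\int_{\ell>s}\mu^2\rho'(\mu\ell)\,\ell_x\,(F_{aa}-\ell F_a)\,dx.$$
The last two factors are nonnegative, since $F_a\le0$ and $\ell>s>0$. When $m$ rises, $\mu$ rises, and so $\mu^2\rho'(\mu\ell)$ does not fall. As (3.4) is nonpositive, $s$ does not rise. Hence $C_a$ is nondecreasing in $m$, and $C(a,m')-C(a,m)$ is nondecreasing in $a>\underline a$ for $m<m'$.

At $a=\underline a$ this difference equals $m'-m$. At any other action it is at least $m'-m$. Indeed, subtracting $u(m')-u(m)$ from $u(W)$ preserves incentives and, by concavity, lowers the wage by at least $m'-m$. Remark 2.1 concludes.

*1 implies 2.* Suppose that statement 2 fails, and take $p=1/2$ and $\lambda_m=0$. Any choice of $m\ge y$ and $\mu_m>b(m)$ determines $c>0$, and then $\mu_{m'}$ for $m'$ slightly larger than $m$. The discussion of (3.3) applies with $\ell=x$. There is $z_0>b(y)$ for which one of two cases occurs.

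- If $(z^2\rho')'(z_0)<0$, take $m=y$ and $\mu_m=2z_0$. Above the strike, $k_m(x)=\mu_m^2\rho'(\mu_mx)$. As $\mu_{m'}>\mu_m$, it follows that $k_{m'}<k_m$ near $x=1/2$.
- If $(z\rho')'(z_0)>0$, take $b(m)=z_0$ and $\mu_m$ slightly larger than $z_0$. Then (3.4) is positive, so the strike strictly rises. Between the two strikes, $k_{m'}=0<k_m$.

In both cases there are $P>0$ and a smooth $\chi_0\ge0$, compactly supported in $(-1,1)$, such that
$$\int k_{m'}\chi_0\,dx<P<\int k_m\chi_0\,dx.$$
Apply Lemma 3.2 with $I=\{m,m'\}$, $j=0$ and $\chi=\zeta(a)\chi_0(x)$. For small $\delta$, the profit is strictly increasing on $[-1,1]$ under $m'$ and strictly decreasing on $[0,1]$ under $m$. Thus $\mathcal A(m')=\{1\}$ and $\emptyset\ne\mathcal A(m)\subset[-1,0]$, so statement 1 fails. ∎

**Example 3.1.** The condition holds for CARA utilities. For a constant relative risk aversion, it holds exactly when the coefficient is at least $1$. With $u(w)=\sqrt w$, a higher minimum wage can therefore raise the action even though the Agent earns a rent.

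### 3.3 A lower bound below the reservation wage

**Theorem 3.2** (Arbitrary responses). *Let $u$ be any utility of the separable model. Let $I=[m_0,m_1]\subset(w_0,y)$, let $\psi:I\to[0,1]$ be continuous, and let $\varepsilon>0$. There is a regular technology, whose action set contains $[0,1]$, such that*
$$\emptyset\ne\mathcal A(m)\subset\big(\psi(m)-\varepsilon,\ \psi(m)+\varepsilon\big)\qquad\text{for every }m\in I.$$

*Proof.* By approximation, one may assume that $\psi$ is $C^1$.

*Step 1: a base with almost constant multipliers.* Let $p_0$ be a smooth symmetric density supported in $[-\tau,\tau]$. Set $\mu^0=b(y)$, and define $\lambda^0$ and $c>0$ by
$$\int\rho(\lambda^0+\mu^0x)p_0\,dx=u(y),\qquad\int\rho(\lambda^0+\mu^0x)\,xp_0\,dx=c.$$
Then $|\lambda^0-b(y)|\le\tau b(y)$. For small $\tau$ it follows that
$$\lambda^0-\mu^0<b(m_0)\le b(m_1)<\lambda^0-\tau\mu^0.$$
Let $p=(1-\nu)p_0+\nu/2$. For $\nu=0$, the pair $(\lambda^0,\mu^0)$ solves both equations of a base for all $m\in I$, with an invertible Jacobian. For small $\nu>0$ one obtains a base whose multipliers are $C^1$ in $m$ and uniformly close to $(\lambda^0,\mu^0)$. Its strike $s(m)=(b(m)-\lambda_m)/\mu_m$ lies in $(-1,1)$.

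*Step 2: the strike rises with the bound.* Primes on $\lambda_m$ and $\mu_m$ denote derivatives in $m$. The function $\partial_mv_m$ equals $u'(m)>0$ below the strike, and has the sign of $\lambda_m'+\mu_m'x$ above it. By the two constraints, it is orthogonal in $L^2(p)$ to every affine function. It must therefore change sign at least twice, and the only possible pattern is $+,-,+$. Hence
$$\mu_m'>0,\qquad\lambda_m'+\mu_m'x=\mu_m'(x-x_m)\quad\text{for some }x_m\in(s(m),1).$$
It follows that $\mu_ms'(m)=b'(m)-\mu_m'(s(m)-x_m)>0$.

Above the strike, $k_m(x)=\mu_m^2\rho'(\lambda_m+\mu_mx)$. Thus
$$|\partial_mk_m(x)|\le L\,\mu_m'\,k_m(x),$$
with a constant $L$ independent of small $\nu$. Fix $\nu$ so small that $L(\mu_{m_1}-\mu_{m_0})<1$.

*Step 3: inversion of the kernel.* Let $g\in C^1(I)$ with $g(m_1)=0$. Look for a function $\chi$, continuous on $[s(m_0),s(m_1)]$ and zero elsewhere, such that $\int k_m\chi\,dx=g(m)$ on $I$. By differentiation, this is equivalent to
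$$k_m(s(m)+)\,s'(m)\,\chi(s(m))=-g'(m)+\int_{s(m)}^{s(m_1)}\partial_mk_m(x)\chi(x)\,dx.\tag{3.5}$$
This is a linear Volterra equation of the second kind with continuous data, so it has a continuous solution.

Let $\chi_0$ be the solution for $g(m)=\mu_{m_1}-\mu_m$. It is positive at $s(m_1)$. If $s(m)$ were its largest zero in $[s(m_0),s(m_1)]$, the right side of (3.5) would be at least
$$\mu_m'\big(1-L(\mu_{m_1}-\mu_m)\big)>0,$$
a contradiction. So $\chi_0$ is positive on this whole interval.

Let $\chi_1$ be the solution for $g(m)=\mu_{m_1}(\psi(m)-\psi(m_1))$. Choose $\alpha\in(0,1)$ such that $\alpha|\chi_1|\le(1-\alpha)\chi_0$.

*Step 4: the technology.* Set
$$j(a)=\zeta(a)(1+\alpha a),\qquad\chi(x,a)=\zeta(a)\big[(1+\alpha a)\chi_0(x)-\alpha\chi_1(x)\big],$$
and $P=\mu_{m_1}(1+\alpha\psi(m_1))$. Both functions are nonnegative, and
$$M(a,m)=\zeta(a)\big[P+\alpha\mu_{m_1}(a-\psi(m))\big].$$
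On the set $|a-\psi(m)|\ge\varepsilon/2$, the quantity $P-M$ has the sign of $\psi(m)-a$ and is bounded away from zero. Since the kernels are uniformly bounded, this remains true after a slight mollification of $\chi$ in $x$. Lemma 3.2 with $\delta$ small gives the result. ∎

**Remark 3.1.** Step 2 explains the difference between the two theorems. When participation binds, a higher bound moves the strike upwards whatever the utility, and the wage becomes flat on a new range of outputs. If the diminishing returns $F_{aa}$ are concentrated on that range, the marginal cost (3.2) falls.

The technologies above are built for the purpose, and $[0,1]$ is a small part of their action set. The next section shows that a rise also occurs with Gaussian noise and a quadratic cost.

## 4 Limited liability in the CARA and Gaussian case

Set $\theta=\gamma K\sigma^2$ and $G=\gamma\sigma$.

**Theorem 4.1** (A sharp threshold). *Consider the CARA and Gaussian model with a risk-neutral Principal.*

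1. *Let $\theta\ge1$. For every $m\le y$ one has $\emptyset\ne\mathcal A(m)\subset[0,1/K)$, and the action is nonincreasing on $(-\infty,y]$.*
2. *Fix $\theta<1$ and $p\in(0,\sqrt\theta)$, and define $m<y$ by*
$$\gamma(y-m)=\frac{G^2}{2}\Big(\frac1{p^2}-\frac1\theta\Big).$$
*Then $\mathcal A(m)\ne\emptyset$ for large $G$ and, uniformly over $a\in\mathcal A(m)$,*
$$G^2(1-Ka)\longrightarrow\frac{p(\theta-p^2)}{1-p}\qquad(G\to\infty).\tag{4.1}$$

*In particular, for each $\theta<1$ and all sufficiently large $G$, there are bounds $m_1<m_2<m_3<y$ such that every optimal action at $m_2$ is strictly smaller than every optimal action at $m_1$ or at $m_3$.*

The proof relies on a relaxed problem, a formula for the effect of the bound on the marginal cost, and an inequality for the normal law.

### 4.1 Characterization of the optimal wage

For a contract $(W,a)$, set
$$t=GKa,\qquad R=\gamma(y-m),\qquad D=R+\frac{t^2}{2\theta},\qquad g(B)=e^{-\gamma(W(X^a)-m)}\in(0,1].$$
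The Agent's expected utility from the action $a+\sigma h$ is a negative constant times
$$H(h)=\mathbb E[g(B+h)]\,e^{th+\theta h^2/2}=\mathbb E\big[g(B)e^{h(B+t)}\big]\,e^{(\theta-1)h^2/2}.\tag{4.2}$$
Incentive compatibility means that $H$ is minimal at $0$, which requires $\mathbb E[(B+t)g]=0$. Participation means that $\mathbb Eg\le e^{-D}$. Define
$$V(t,D)=\inf\big\{\mathbb E[-\ln g]\ :\ 0<g\le1,\ \ \mathbb E[(B+t)g]=0,\ \ \mathbb Eg\le e^{-D}\big\}.$$
The *relaxed problem* of the Principal is to minimize over $t$ the function
$$\mathcal L(t,R)=V\Big(t,R+\frac{t^2}{2\theta}\Big)-\frac{Gt}{\theta}=R-\frac{G^2}{2\theta}+\frac{(t-G)^2}{2\theta}+(V-D).\tag{4.3}$$
Jensen's inequality gives $V\ge D$, and $V(0,D)=D$ for $D\ge0$. So no $t<0$ is optimal.

**Lemma 4.1.** *For $t>0$, the infimum $V(t,D)$ has a unique minimizer. It is of the form*
$$g=\frac1{\max(1,\ \lambda+\mu(B+t))},\qquad\lambda\ge0,\quad\mu>0,$$
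*and $\mathbb Eg=e^{-D}$ if $\lambda>0$. The multipliers are continuous in $(t,D)$, and $C^1$ where $\lambda>0$. The function $V$ is $C^1$ on $\{t>0\}$, with*
$$V_t=\mu\,\mathbb Eg,\qquad V_D=\lambda e^{-D}=\mathbb E\min(1,\ \lambda+\mu(B+t)).$$

*Proof.* Let $\Psi(z)=\min_{0<g\le1}(zg-\ln g)$. It equals $z$ for $z\le1$ and $1+\ln z$ for $z\ge1$. For $\lambda\ge0$ and $\mu\in\mathbb R$, the concave $C^1$ function
$$\Lambda(\lambda,\mu)=\mathbb E\,\Psi(\lambda+\mu(B+t))-\lambda e^{-D}$$
is a lower bound for $V$. Its asymptotic slope in a nonzero direction $(\lambda,\mu)$ is $\mathbb E\min(0,\lambda+\mu(B+t))-\lambda e^{-D}<0$. It therefore has a maximizer.

The first-order conditions say that the stated $g$ is feasible and that $\lambda(\mathbb Eg-e^{-D})=0$. Hence $g$ is optimal and $V=\max\Lambda$. If $\mu\le0$, then $g$ is nondecreasing and $\mathbb E[(B+t)g]>0$, which is impossible.

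By strict convexity $g$ is unique, and it determines $(\lambda,\mu)$. The unique maximizer of a concave function depends continuously on the parameters. The envelope theorem then gives $V_t$ and the first expression of $V_D$. The second follows from $\lambda e^{-D}=\mathbb E[(\lambda+\mu(B+t))g]$.

Where $\lambda>0$, both constraints are equalities. Their Jacobian is the negative of a positive definite Gram matrix, so the multipliers are $C^1$. ∎

By (4.3), $\mathcal L(\cdot,R)$ is lower semicontinuous and coercive on $[0,\infty)$. The relaxed problem thus has a solution.

Let $k$ be the strike, defined by $\lambda+\mu(k+t)=1$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Set
$$r=\frac{\varphi(k)}{\Phi(k)},\qquad\bar r=\frac{\varphi(k)}{1-\Phi(k)},\qquad d=k+r,\qquad v=1-rd.$$
Given $B<k$, the variable $B$ has mean $-r$ and variance $v$. Given $B>k$, it has mean $\bar r$. Set also
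$$\varepsilon=1/\mu,\qquad Y=B+r,\qquad\beta=\varepsilon-d,\qquad U=Y+\beta=\varepsilon+B-k.$$
Then $g=\varepsilon/\max(U,\varepsilon)$ and $\mathbb E[Y;B<k]=0$.

Let $Q$ be the probability with density $g/\mathbb Eg$, so that $\mathbb E_QB=-t$. Define
$$\pi=Q(B<k),\qquad A=\mathbb E_QY=r-t,\qquad n=\mathbb E_QU=A+\beta=\lambda/\mu\ge0,$$
$$M_j=\mathbb E_Q[gY^j;B>k],\qquad\Theta=t\Big(\frac{M_2}{M_1}-A\Big),\qquad Z=\frac{\mathbb Eg}{\varepsilon}.$$
Note that $A=\mathbb E_Q[Y;B>k]>0$. With this notation, Lemma 4.1 gives
$$V_t=Z,\qquad V_D=1-\Phi(k)d/\varepsilon=1-\pi Zd.$$
A solution $t>0$ of the relaxed problem therefore satisfies
$$G-t=Z(\theta-t\pi d).\tag{4.4}$$

**Lemma 4.2.** *Let $N=\partial_R\mathcal L$, which equals $\lambda e^{-D}$ for $t>0$. Wherever $t>0$ and $N>0$, the derivative $\partial_tN$ has the sign of $\Theta-\theta$.*

*Proof.* Keep $R$ fixed, and write the $t$-derivative of $\lambda+\mu(B+t)$ as $c_0+c_1Y$. Then $\partial_tg=-g^2(c_0+c_1Y)\mathbf 1_{B>k}$. Differentiating the two constraints and using $Y=(B+t)+A$ gives
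$$c_0M_0+c_1M_1=\frac t\theta,\qquad c_0M_1+c_1M_2=1+\frac{tA}\theta.$$
By the last formula of Lemma 4.1, $\partial_tN=\mathbb E[c_0+c_1Y;B<k]=c_0\Phi(k)$. Solving the system yields
$$\partial_tN=\frac{\Phi(k)M_1}{\theta\,(M_0M_2-M_1^2)}\,(\Theta-\theta).$$
The fraction is positive by the Cauchy–Schwarz inequality. ∎

### 4.2 A Gaussian inequality

The threshold comes from the following bound.

**Proposition 4.1.** *For every $t>0$ and every $D$, one has $\Theta<1$.*

Its proof uses three estimates on the normal law. They rest on Sampford's inequalities [15], which state that $0<v<d^2$ for every real $k$. As functions of $k$,
$$r'=-rd<0,\qquad d'=v>0,\qquad v'=r(d^2-v)>0.$$

**Lemma 4.3.** *Let $k<0$. Then:*

- *(a) $r(r+\bar r)v<1$;*
- *(b) $r\bar rv+r^2\bar r(r+\bar r)<2$;*
- *(c) $\mathbb E[Y^{-1};B>k]>\mathbb E[Y^{-2};B>k]$.*

*Proof.* (a) The product $r\bar r$ is the variance of $\mathbb E[B\mid\mathbf 1_{B<k}]$, so $r\bar r<1$. Also,
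$$r(r+\bar r)=\frac{r\bar r}{\Phi(k)}=\frac{r^2}{1-\Phi(k)}.$$
If $v\le\Phi(k)$, the first expression gives the claim. If $v>\Phi(k)$, the second one does, because $r^2v<r^2d^2=(1-v)^2<1-\Phi(k)$.

(b) As $d<r$, one has $v<\min(d^2,1-d^2)\le1/2$. So $r\bar rv<1/2$, and it remains to show that
$$J=r^2\bar r(r+\bar r)=\varphi^4\,\Phi^{-3}(1-\Phi)^{-2}$$
is less than $3/2$. Its logarithmic derivatives are
$$(\ln J)'=-4k-3r+2\bar r,\qquad(\ln J)''=1-3v(k)-2v(-k).$$
The function $v$ is increasing, with $v(-1)>0.19$, $v(0)>0.36$ and $v(1)>0.62$. Considering $k\le-1$ and $-1\le k\le0$ separately shows that $\ln J$ is concave on $(-\infty,0]$.

At $k=-1.1$, one has $r=1.6058$ and $\bar r=0.2520$ to four decimals. Thus $J<1.21$ and $0<(\ln J)'<0.09$ at this point. The tangent there gives $J<1.21\,e^{0.099}<3/2$ for all $k\le0$.

(c) Put $s=1/d$. Since $k<0$, one has $s>1$ and $r>0.79$. The inequality $v<d^2$ reads $r>s-1/s$. The claim is that
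$$\int_d^\infty\frac{x-1}{x^2}\,\frac{\varphi(x-r)}{\varphi(1-r)}\,dx>0.$$
On $[d,1]$, the ratio of densities is at most $1$ if $r\ge1$, and at most $e^{(1-r)^2/2}<1.03$ otherwise. The negative part of the integral is therefore at most
$$E(s)=1.03\,(s-1-\ln s).$$
Using $e^w\ge1+w$, the positive part is at least
$$I_T(r)=\int_0^T\frac{x}{(1+x)^2}\Big(1+(r-1)x-\frac{x^2}2\Big)dx$$
for every $T>0$. Direct integration gives
$$I_T(r)=T-\frac{T^2}4-\frac12\Big(\ln(1+T)+\frac T{1+T}\Big)+(r-1)\Big(T-2\ln(1+T)+\frac T{1+T}\Big).$$
With coefficients rounded to four decimals,
$$I_{3/2}=0.1794+0.2674(r-1),\quad I_2=0.1174+0.4694(r-1),\quad I_4=-1.2047+1.5811(r-1).$$
For $s\le1.5$, one has $I_{3/2}(r)>0.12>E(s)$. For larger $s$, use the following values, rounded to three decimals.

| $s$ | $E(s)$ | $I_{3/2}(s-1/s)$ | $I_2(s-1/s)$ | $I_4(s-1/s)$ |
|---|---|---|---|---|
| 1.5 | 0.097 | 0.135 | | |
| 1.8 | 0.219 | 0.245 | 0.232 | |
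| 2.6 | 0.664 | | 0.688 | 0.717 |

The difference $I_T(s-1/s)-E(s)$ is concave in $s$. It is thus positive on $[1.5,1.8]$ for $T=3/2$, and on $[1.8,2.6]$ for $T=2$. For $T=4$ it is increasing, hence positive on $[2.6,\infty)$. ∎

*Proof of Proposition 4.1.* Set $S=M_1/\varepsilon>0$. On $\{B>k\}$ one has $g'=-g^2/\varepsilon$. Gaussian integration by parts gives
$$t=M_0/\varepsilon,\qquad\mathbb E_Q[BY]=1-S.\tag{4.5}$$
On the same event, $g\,(Y+\beta)=\varepsilon$. Integrating this identity under $Q$ against $1$ and against $Y$ gives
$$S+\beta t=1-\pi,\qquad M_2/M_1=A/S-\beta.$$
Therefore $\Theta=tA/S-tn$, and
$$S(1-\Theta)=1-\pi-tn(1-S).\tag{4.6}$$
As $n\ge0$, the result holds if $S\ge1$. Assume from now on that $S<1$.

Set $q=M_1/M_0$, so that $S=tq$, and set $\Delta=\mathbb E_Q[Y\mid B>k]=A/(1-\pi)$. Reweighting a law by a nonincreasing function does not raise its mean. Hence
$$d<q\le\Delta\le r+\bar r.$$

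*Case 1: $k\ge0$.* Here $q>d\ge r>A$, so $S>tA$. Then $tn=tA+1-\pi-S<1-\pi$, and (4.6) is positive.

*Case 2: $k<0$ and $\beta\le0$.* Here $n\le A$. Moreover, $gY=\varepsilon Y/(Y+\beta)$ is positive and nonincreasing on $\{B>k\}$. So (4.5) gives
$$1-S=\pi v+\mathbb E_Q[BY;B>k]\le\pi v+\bar rA.$$
Note that $\pi\Delta=\Delta-A\le t+\bar r$. With $\xi=t/r\in(0,1)$, it follows that
$$
\begin{aligned}
\frac{tn(1-S)}{1-\pi}&\le t\Delta(\pi v+\bar rA)\le t\big[(t+\bar r)v+(r-t)\bar r(r+\bar r)\big]\\
&=\xi^2\,r(r+\bar r)v+\xi(1-\xi)\big[r\bar rv+r^2\bar r(r+\bar r)\big].
\end{aligned}
$$
By Lemma 4.3 (a) and (b), this is less than $\xi^2+2\xi(1-\xi)\le1$. So (4.6) is positive.

*Case 3: $k<0$ and $\beta>0$.* The number $q$ is the mean of $Y$ under $\mathbb P(\cdot\mid B>k)$ reweighted by $(Y+\beta)^{-2}$. The ratio of this weight to $Y^{-2}$ is increasing. Lemma 4.3 (c) therefore gives $q>1$.

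As $g$ is nonincreasing,
$$\frac{M_2}{M_1}\le\frac{\mathbb E_Q[Y^2;B>k]}{\mathbb E_Q[Y;B>k]}\le\frac{\mathbb E_QY^2}{A}=r+\frac{1-S}{A}.$$
Hence $\Theta\le t^2+t(1-S)/A$. Finally, $1-\pi=t(q+\beta)\ge tq$, so $A=(1-\pi)\Delta\ge tq^2$. It follows that
$$\Theta\le\frac{S^2+1-S}{q^2}<1.\qquad∎$$

### 4.3 Monotonicity when $\theta\ge1$

*Proof of Theorem 4.1, part 1.* Suppose that $\mathbb E[(B+t)g]=0$. Then (4.2) and Jensen's inequality give $H(h)\ge H(0)e^{(\theta-1)h^2/2}\ge H(0)$. The relaxed problem thus coincides with the original one, and $\emptyset\ne\mathcal A(m)\subset[0,\infty)$.

On $t>0$, the function $N(\cdot,R)$ is continuous with values in $[0,1]$. By Lemma 4.2 and Proposition 4.1, its derivative is negative wherever it is positive. It is therefore nonincreasing. This remains true on $t\ge0$, since $N(0,R)=1$.

Let $m<m'\le y$ correspond to $R>R'\ge0$. Then
$$\gamma\big(C(a,m')-C(a,m)\big)=\int_{R'}^{R}\big(1-N(t,x)\big)\,dx$$
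is nondecreasing in $a\ge0$. Remark 2.1 gives monotonicity.

Finally, $t\pi d<rd<1\le\theta$. By (4.4), an optimal $t>0$ satisfies $t<G$, that is, $a<1/K$. ∎

**Remark 4.1.** The fall is strict when participation has a positive multiplier. Suppose that $t'>0$ is optimal at $R'$ with $\lambda>0$, and let $R>R'$. The function $\partial_t\mathcal L(t',\cdot)$ is nonincreasing, and strictly decreasing near $R'$. So $t'$ is not optimal at $R$. By Definition 2.1, every optimum at $R$ is then strictly larger than $t'$.

### 4.4 Reversal when $\theta<1$

For large $G$, the optimal wage resembles the schemes of Mirrlees [13]: a fixed share of the Agent's expected disutility comes from a rare event on which the bound is paid.

**Lemma 4.4.** *Let $t\to\infty$ with $t/\sqrt{2D}\to p\in(0,1)$, and set $z=-k$. Then $\lambda>0$ eventually, and*
$$\frac tz\to p,\qquad\pi\to p,\qquad zZ\to\frac1{1-p}.$$
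*Moreover, $Z\,\mathbb E\max(U,\varepsilon)$ and $V-D$ remain bounded.*

*Proof.* Since $\Phi(k)<\mathbb Eg\le e^{-D}$, one has $z\to\infty$ and $\limsup t/z\le p$. In particular, $r\sim z$ and $d\sim1/z$. By (4.5), $\varepsilon\le1/t$. Since $V_D\ge0$, one also has $\varepsilon\ge\Phi(k)d$, so $\ln(1/\varepsilon)=O(z^2)$.

On $\{B>-z/2\}$, the ratio $z/U$ is at most $2$ and tends to $1$ pointwise. On the rest of $\{B>k\}$,
$$\mathbb E\Big[\frac{1+|B|}{U};\ k<B\le-\frac z2\Big]\le(1+z)\,\varphi(z/2)\ln\Big(1+\frac z{2\varepsilon}\Big)=o(1/z).$$
By dominated convergence,
$$\mathbb E[1/U;B>k]\sim1/z,\qquad\mathbb E[|B|/U;B>k]=O(1/z).$$
The density of $Q$ on $\{B>k\}$ is $1/(ZU)$. Hence
$$(1-\pi)Z\sim1/z,\qquad t=\pi r-Z^{-1}\mathbb E[B/U;B>k]=\pi r+O(1).$$
Thus $1/z\le\pi\le p+o(1)$ eventually, and $Z=O(1/z)$. It follows that $V_D=1-\pi Zd\to1$, so $\lambda>0$ and $\mathbb Eg=e^{-D}$.

Now $D=\ln\pi-\ln\Phi(k)\sim z^2/2$, which gives the three limits. Finally, $\mathbb E\max(U,\varepsilon)\sim z$, and Jensen's inequality gives
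$$0\le V-D=\mathbb E\ln\big(Z\max(U,\varepsilon)\big)\le\ln\big(Z\,\mathbb E\max(U,\varepsilon)\big).\qquad∎$$

*Proof of Theorem 4.1, part 2.*

*Step 1: the relaxed optimum.* At $t=G$ one has $2D=G^2/p^2$, so $V-D$ is bounded there by Lemma 4.4. Since $V\ge D$ everywhere, (4.3) shows that every solution of the relaxed problem satisfies $t=G+O(1)$. Lemma 4.4 therefore applies along any sequence of solutions with $G\to\infty$. It gives $GZ\to p/(1-p)$ and $t\pi d\to p^2$. By (4.4),
$$G^2(1-Ka)=G(G-t)\longrightarrow\frac{p(\theta-p^2)}{1-p}.$$

*Step 2: incentive compatibility.* It remains to show that, for large $G$, these solutions satisfy $H(h)\ge H(0)$ for all $h$. The relaxed and original problems then have the same solutions.

Under $Q$, the variable $B+t$ has conditional mean $-A$ on $\{B<k\}$ and $\pi A/(1-\pi)$ on $\{B>k\}$, where $A\sim(1-p)z$. By (4.2) and Jensen's inequality,
$$\ln\frac{H(h)}{H(0)}\ge\ln\Big(\pi e^{-hA}+(1-\pi)e^{\pi hA/(1-\pi)}\Big)-\frac{(1-\theta)h^2}{2}.\tag{4.7}$$
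Four ranges of $h$ are considered, with $G$ large independently of $h$.

- Let $|h|\le1$. Since $\pi\to p\in(0,1)$, the logarithm on the right of (4.7) is at least $c\min(h^2A^2,|h|A)$ for a constant $c>0$. This is at least $h^2/2$, because $A\to\infty$.
- Let $-z\le h\le-1$. The right side of (4.7) is at least $\ln\pi+|h|\big(A-(1-\theta)z/2\big)$. This is positive, because $1-p>1-\sqrt\theta>(1-\theta)/2$.
- Let $h\le-z$. Then $\mathbb E[g(B+h)]\ge1/2$ and $th+\theta h^2/2\ge-t^2/(2\theta)$. As $H(0)=e^{-D}$, one gets $H(h)/H(0)\ge e^R/2>1$.
- Let $h\ge1$. Then $g(B+h)\ge\varepsilon/(\max(U,\varepsilon)+h)$. By Jensen's inequality and Lemma 4.4, there is a constant $c'$ such that
$$\frac{H(h)}{H(0)}\ge\frac{e^{th}}{Z\,(\mathbb E\max(U,\varepsilon)+h)}\ge\frac{e^{th}}{c'(1+h)}>1.$$

This proves (4.1).

*Step 3: the three bounds.* The limit in (4.1) is positive on $(0,\sqrt\theta)$ and tends to $0$ at both ends. Choose $p_1<p_2<p_3$ in this interval such that it is strictly larger at $p_2$ than at $p_1$ and $p_3$. The bound $m$ is increasing in $p$, so the corresponding $m_1<m_2<m_3$ have the stated property for large $G$. ∎

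**Remark 4.2.** The limit in (4.1) measures the effort lost to Moral Hazard. It vanishes as $p\to0$, where the bound is remote, in line with [13]. It also vanishes as $p\to\sqrt\theta$, where the bound approaches the reservation wage on the scale $G^2/\gamma$. To leading order, raising the minimum wage from an intermediate level thus restores all of the lost effort. The loss itself is of relative order $G^{-2}$.

## 5 Conclusion

With a risk-neutral Principal, a higher minimum wage can raise the action induced under Moral Hazard. In the separable model with the Mirrlees–Rogerson conditions, preferences can exclude this only for bounds above the reservation wage. They do so exactly when absolute risk aversion is nonincreasing and $1/u'$ is convex. In the CARA and Gaussian model, a rise is excluded for all values of the remaining parameters exactly when $\gamma K\sigma^2\ge1$.

The analysis does not cover a risk-averse Principal or an upper bound on the wage, both of which appear in the Risk-Sharing problem of [12]. Nor does it describe the full response of the action when $\gamma K\sigma^2<1$ and $\gamma\sigma$ is moderate.

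## References

[1] Á. Ábrahám, S. Koehne, N. Pavoni. On the first-order approach in principal–agent models with hidden borrowing and lending. *J. Econ. Theory* 146 (2011).

[2] E. M. Azevedo, I. Wolff. Broad validity of the first-order approach in moral hazard. arXiv:2506.18873.

[3] A. Bovo, T. De Angelis, S. Villeneuve. A continuous-time dynamic contracting problem with limited liability and finite horizon. arXiv:2609.18287.

[4] M.-C. Fagart, C. Fluet. The first-order approach when the cost of effort is money. *J. Math. Econ.* 49 (2013).

[5] B. Holmström. Moral hazard and observability. *Bell J. Econ.* 10 (1979).

[6] B. Holmström, P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. *Econometrica* 55 (1987).

[7] R. Innes. Limited liability and incentive contracting with ex-ante action choices. *J. Econ. Theory* 52 (1990).

[8] I. Jewitt, O. Kadan, J. M. Swinkels. Moral hazard with bounded payments. *J. Econ. Theory* 143 (2008).

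[9] O. Kadan, J. M. Swinkels. Minimum payments and induced effort in moral hazard problems. *Games Econ. Behav.* 82 (2013).

[10] O. Kadan, J. M. Swinkels. On the moral hazard problem without the first-order approach. *J. Econ. Theory* 148 (2013).

[11] O. Kadan, J. M. Swinkels. Moral hazard, minimum wages, and market outcomes. Working paper (2010).

[12] J. Martin. The Risk-Sharing problem under limited liability constraints in a single-period model. arXiv:2005.05147.

[13] J. A. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Rev. Econ. Stud.* 66 (1999).

[14] W. P. Rogerson. The first-order approach to principal-agent problems. *Econometrica* 53 (1985).

[15] M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24 (1953).

[16] D. Sappington. Limited liability contracts between principal and agent. *J. Econ. Theory* 29 (1983).

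[17] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26 (1978).
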